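# Existence and asymptotic theory for maximum likelihood estimates in high-dimensional reduced-rank logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number $p$ of Gaussian predictors is proportional to the sample size $n$, the logistic maximum likelihood estimate either does not exist or does not follow its classical limit theory. We show that a rank restriction across many conditionally independent binary responses removes both difficulties. We study the global maximiser of the unpenalised likelihood, for known fixed rank, bounded intercepts and loadings, and $p/n\to\kappa\in(0,1)$.

For rank one and a fixed, sufficiently large number $k$ of responses with loadings bounded away from zero, we find the exact value of $\kappa$ at which the estimate ceases to exist. It approaches one faster than any power of $1/k$, whereas the threshold without the restriction never exceeds $1/2$.

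For any rank, $k=O(n)$ and factors of comparable strength $\lambda$, the estimate exists and is unique with probability tending to one once $\lambda$ exceeds a constant depending on $\kappa$. If $\lambda\to\infty$, the likelihood ratio test for a null predictor has its classical chi-square limit. For responses with non-vanishing loadings, the classical Wald intervals are then valid for predictors that carry a small enough share of the signal, and for all predictors if $\lambda/\sqrt n\to\infty$.

*Keywords:* M-estimation; phase transition; rank restriction; separation; Wilks' theorem

## 1 Introduction

The multivariate logistic regression model for a response $Y\in\{0,1\}^k$ and a predictor $X\in\mathbb R^p$ takes the components of $Y$ to be independent given $X$, with
$$\mathrm{pr}(Y_j=1\mid X=x)=\sigma(\alpha_j+\beta_j^Tx),\qquad \sigma(t)=e^t/(1+e^t).\tag{1}$$
Its reduced-rank version requires the $k\times p$ matrix $\beta$ with rows $\beta_j^T$ to have rank $d$. This lowers the number of slopes from $kp$ to $d(k+p-d)$, at the price of a non-convex parameter space.

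Reduced-rank regression goes back to Anderson (1951) and was carried over to generalised linear models by Yee and Hastie (2003). Bura, Duarte, Forzani, Smucler and Sued (2018) derived the limiting distribution of the maximum likelihood estimate (MLE) for fixed $k$ and $p$. They worked with approximate maximisers, since the supremum of the likelihood need not be attained. The restriction is meant for problems in which $p$ or $k$ is large, and there two questions remain. Does the MLE exist, and can its standard errors be trusted?

Without the restriction both answers are discouraging. The MLE exists only if the data are not separated (Albert and Anderson (1984)). Extending Cover (1965), Candès and Sur (2020) showed that for Gaussian predictors existence has a phase transition in $p/n$, at a value no larger than $1/2$. Below it the MLE is biased, its variance exceeds the classical one, and the likelihood ratio statistic needs rescaling [Sur and Candès (2019); Sur, Chen and Candès (2019); Zhao, Sur and Candès (2022)]. Loureiro et al. (2021) studied a multi-class version. All of these likelihoods are concave.

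High-dimensional results under a rank restriction concern linear models (Kargin (2015)) or factor models, in which each observation has its own free score. Haberman (1977) proved existence in the Rasch model, which is concave. For unknown loadings, Chen, Li and Zhang (2019), Chen, Fernández-Val and Weidner (2021) and Wang (2022) maximise over bounded sets, and Huang and Gu (2026) analyse the output of gradient descent. We know of no existence threshold or limit theory for the reduced-rank MLE in (1) when $p$ is proportional to $n$.

In this paper we (a) prove a deterministic existence theorem for rank-restricted M-estimators over an unbounded parameter space, (b) locate the phase transition for existence of the MLE when the predictors are Gaussian and the number of responses is fixed and large, exactly so for rank one, and (c) show that, when the factors grow in strength, classical inference is restored for every $\kappa<1$, under the conditions of Theorem 3.4. The main obstacle is global. A maximising sequence can fit a few responses or observations perfectly at the expense of the rest, and no local expansion excludes this.

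Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\circ$ for the entrywise product and $x_\pm=\max(\pm x,0)$. Scalar functions act entrywise. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2 Rank-restricted M-estimators

Let $\mathcal X$ be a subspace of $\mathbb R^n$ that contains the constant vector $1_n$. For $Z\in\mathbb R^{n\times d}$ with rows $z_i$, put $\tilde Z=(1_n,Z)$ and $\tilde z_i=(1,z_i)$. Let $\Gamma=(\alpha,A)\in\mathbb R^{k\times(d+1)}$ have rows $\gamma_j=(\alpha_j,a_j)$. We minimise
$$L(\Theta)=\sum_{j=1}^kL_j(\theta_j)\quad\text{over}\quad\Xi^{\rm res}=\{\tilde Z\Gamma^T:\text{ the columns of }Z\text{ lie in }\mathcal X\},$$
where $\theta_j$ is the $j$th column of $\Theta$. The target is $\Theta_0=\tilde Z_0\Gamma_0^T\in\Xi^{\rm res}$. Let $G$ be the matrix with columns $g_j=\nabla L_j(\theta_{0j})\in\mathcal X$, and let $K\ge1$ be a constant.

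**Condition 2.1.** For all $j$, $|\gamma_{0j}|\le K$. For some $\lambda>0$, the eigenvalues of $A_0^TA_0$ lie in $[\lambda,K\lambda]$.

**Condition 2.2.** The eigenvalues of $n^{-1}\tilde Z_0^T\tilde Z_0$ lie in $[1/K,K]$. Each $L_j:\mathcal X\to[0,\infty)$ is convex and twice continuously differentiable, with $L_j(\theta_{0j})\le Kn$ and $|g_j|\le K\sqrt n$. On the ball $|\theta-\theta_{0j}|\le\sqrt n$ its Hessian has eigenvalues in $[1/K,K]$.

Let $P_0$ be the projection onto $\mathcal X_0=\mathrm{span}\,\tilde Z_0$, and let $\mathcal X_1$ be the orthogonal complement of $\mathcal X_0$ in $\mathcal X$. We use the local coordinates $\xi=(D,E)$, where $D$ is $n\times d$ with columns in $\mathcal X_1$ and $E$ is $k\times(d+1)$ with rows $e_j$. Put
$$\Theta(\xi)=(1_n,Z_0+D)(\Gamma_0+E)^T,\qquad N(\xi)^2=\lambda\|D\|_F^2+n\|E\|_F^2 .$$

**Proposition 2.3.** Assume Conditions 2.1 and 2.2, and put $\tau=\|G\|/\sqrt{n\lambda}$ and $\tau_j=|P_0g_j|/\sqrt n$. There are $\tau_0>0$ and $C$, depending only on $K$ and $d$, with the following property. If $\tau$ and all $\tau_j$ are at most $\tau_0$, then $L$ has a unique minimiser over $\Xi^{\rm res}$. It equals $\Theta(\hat\xi)$, where
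$$N(\hat\xi)\le C\|G\|,\qquad|\hat e_j|\le C(\tau+\tau_j)\quad(j=1,\dots,k),$$
and its loading matrix has rank $d$.

No bound on the parameters is imposed. All proofs are in Section 6.

## 3 Asymptotic theory for the maximum likelihood estimator

### 3.1 The model

We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)$ from (1), with true parameter $(\alpha_0,\beta_0)$. The following is assumed from now on.

> $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, $\beta_0$ has known fixed rank $d$, and $p/n\to\kappa\in(0,1)$.

Write $\beta_0=A_0B_0$ with $B_0\Sigma B_0^T=I_d$, and put $z_{0i}=B_0x_i\sim N(0,I_d)$. Then $|a_{0j}|$ is the standard deviation of the $j$th linear predictor. The number $\lambda$ in Condition 2.1 measures the total signal in each factor, and is of order $k$ if every factor affects a fixed proportion of the responses.

Let $\mathbb X$ be the $n\times p$ design matrix and $\mathcal X=\mathrm{span}(1_n,\mathbb X)$. The negative log-likelihood is the criterion of Section 2 with
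$$\Theta=1_n\alpha^T+\mathbb X\beta^T,\qquad L_j(\theta_j)=\sum_i\ell(y_{ij},\theta_{ij}),\qquad\ell(y,t)=\log(1+e^t)-yt .$$
We say that the reduced-rank MLE *exists* if the supremum of the likelihood over $\{\mathrm{rank}\,\beta=d\}$ is attained. By continuity this supremum equals the one over $\{\mathrm{rank}\,\beta\le d\}$, which corresponds to $\Xi^{\rm res}$.

### 3.2 Existence

For $\kappa>1/2$ the unrestricted MLE w.h.p. does not exist, because the first response alone is separated. The restricted one behaves differently.

**Theorem 3.1.** Assume Condition 2.1 and $k\le Kn$. There are $\lambda_0$ and $C$, depending only on $K$, $d$ and $\kappa$, such that if $\lambda\ge\lambda_0$ then w.h.p. the reduced-rank MLE exists, is unique, and satisfies $\|(\hat\beta-\beta_0)\Sigma^{1/2}\|_F^2\le C$.

Since $\|\beta_0\Sigma^{1/2}\|_F^2\ge d\lambda$, the relative squared error is $O(1/\lambda)$. We next fix the responses and ask how large $\kappa$ can be.

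**Theorem 3.2.** Let $k$ and $\Gamma_0$ be fixed, with $|\gamma_{0j}|\le K$ for all $j$ and $A_0^TA_0\ge(k/K)I_d$. There are positive $k_0$, $c$ and $C$, depending only on $K$ and $d$, such that the following hold for $k\ge k_0$.

(a) If $1-\kappa>\exp\{-c(\log k)^2\}$, then w.h.p. the reduced-rank MLE exists.

(b) If $1-\kappa<\exp\{-C(\log k)^2\}$ and some unit vector $u$ has $|a_{0j}^Tu|\ge1/K$ for all $j$, then w.h.p. it does not exist.

For rank one the threshold is explicit. Let $s_j$ be the sign of $a_{0j}$, and put
$$\pi_\pm(z)=\prod_{j=1}^k\sigma\{\pm s_j(\alpha_{0j}+a_{0j}z)\}.$$
Given the index $z$, these are the probabilities of the two *extreme* response patterns, in which all responses agree, or all disagree, with the signs of their loadings. For independent standard normal $z$ and $z'$, let $u_t=z'+t_0+t_1z$ and
$$\kappa^*=\min_{t\in\mathbb R^2}\mathrm E\big[\{1-\pi_+(z)\}(u_t)_+^2+\{1-\pi_-(z)\}(u_t)_-^2\big],\qquad\bar\pi=\mathrm E\{\pi_+(z)+\pi_-(z)\}.\tag{2}$$

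**Theorem 3.3.** Let $d=1$, and let $k$ and $\Gamma_0$ be fixed, with $|\gamma_{0j}|\le K$ and $|a_{0j}|\ge1/K$ for all $j$. There is $k_0$, depending only on $K$, such that for $k\ge k_0$,
$$\mathrm{pr}(\text{the reduced-rank MLE exists})\to\begin{cases}1,&\kappa<\kappa^*,\\0,&\kappa>\kappa^*.\end{cases}$$
Moreover, $1-\kappa^*=\bar\pi/2+O(\bar\pi^{3/2})$.

Thus, to first order, the sample size must exceed the number of predictors by half the number of extreme observations. Although the theorem concerns large $k$, formula (2) with $k=1$ is the curve of Candès and Sur (2020).

### 3.3 Limiting distribution

Consider the parameter $\beta_j^Tb$, where $j$ and the nonzero vector $b\in\mathbb R^p$ are non-random and may depend on $n$. A coordinate vector $b$ gives one entry of $\beta$. Let $\hat{\mathcal T}$ be the tangent space of $\{(\alpha,\beta):\mathrm{rank}\,\beta=d\}$ at the MLE, and define
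$$\hat s^2=\max_{0\ne(\dot\alpha,\dot\beta)\in\hat{\mathcal T}}\ \frac{(\dot\beta_j^Tb)^2}{n^{-1}\sum_{i,l}\sigma'(\hat\theta_{il})(\dot\alpha_l+\dot\beta_l^Tx_i)^2}.\tag{3}$$
This is the projected inverse information of Bura et al. (2018), evaluated with the sample information at the MLE. The share of the signal that lies in direction $b$ is measured by
$$\rho^2=|B_0b|^2/(b^T\Sigma^{-1}b)\in[0,1].$$

**Theorem 3.4.** Assume Condition 2.1, $k\le Kn$ and $\lambda\to\infty$.

(a) If $|a_{0j}|\ge1/K$ and
$$\min\big(\sqrt n/\lambda,\ \rho\sqrt{n/\lambda}\big)\to0,\tag{4}$$
then $\sqrt n(\hat\beta_j-\beta_{0j})^Tb/\hat s\to N(0,1)$ in distribution.

(b) If $\beta_0b=0$, then twice the log likelihood ratio for the hypothesis $\beta b=0$ within the rank $d$ model converges in distribution to $\chi^2_d$.

**Remark 3.5.** Condition (4) holds for every $b$ if $\lambda/\sqrt n\to\infty$. It holds for every null predictor however slowly $\lambda$ grows. If $\Sigma$ has bounded condition number, the values of $\rho^2$ for the $p$ coordinate vectors have a bounded sum. All but $O(p/\sqrt\lambda)$ predictors then have $\rho^2\le\sqrt\lambda/n$, and so satisfy (4).

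## 4 Example: responses with equal loadings

Let $d=1$, $\alpha_0=0$ and $a_{0j}=a>0$ for all $j$, so that $\lambda=ka^2$ and $\bar\pi=2\mathrm E\,\sigma(az)^k$. The function $\sigma(az)^k$ is at least $e^{-1}$ for $az\ge\log k$. It is at most $\exp(-k^\epsilon/2)$ for $az\le(1-\epsilon)\log k$. Theorem 3.3 therefore gives
$$1-\kappa^*=\exp\Big\{-(1+o(1))\frac{(\log k)^2}{2a^2}\Big\}\qquad(k\to\infty).$$
Fitting the responses separately requires $\kappa\le1/2$, whatever $k$ is.

Suppose also that $\Sigma=I_p$ and that all entries of $B_0$ are $O(p^{-1/2})$. Then $\rho^2=O(1/n)$ for every predictor. If $k\to\infty$ with $k=O(n)$, however slowly, each of the $kp$ Wald intervals has asymptotically its nominal coverage. This is so at $p/n=0.9$, for instance, where the unrestricted MLE does not exist.

## 5 Discussion

In fixed dimension a rank restriction reduces the asymptotic variance. When $p$ is proportional to $n$ it does more: with enough informative responses it restores the existence of the MLE and the validity of the usual tests, with no penalty or correction.

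Several questions are not settled here. The exact threshold is proved only for rank one and $k\ge k_0$, and we have not computed $k_0$. We have not shown that (4) is necessary. It comes from a remainder of order $1/\lambda$ in the estimated loadings, which for $\lambda\asymp k$ is the order of the incidental parameter bias in factor models (Chen, Fernández-Val and Weidner (2021)). The rank is taken as known, and the computation of the global maximiser is not addressed.

## 6 Proofs

Some ingredients are borrowed. Controlling the score by its operator norm is standard in low-rank estimation [see, e.g., Davenport et al. (2014)]. Lemma 6.1 is a form of the theorem of Kashin (1977). The last step of the proof of Theorem 3.3 follows Candès and Sur (2020), and the use of rotational invariance follows Zhao, Sur and Candès (2022).

**Proof of Proposition 2.3.** The positive constants $c$ and $C$ depend only on $K$ and $d$, and $\tau_0$ is taken as small as needed.

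*Step 1: most columns are close to their targets.* By Condition 2.2 and convexity along rays, for $\delta\in\mathcal X$,
$$L_j(\theta_{0j}+\delta)-L_j(\theta_{0j})\ge g_j^T\delta+(2K)^{-1}|\delta|\min(|\delta|,\sqrt n).\tag{5}$$
Let $\Theta=\tilde Z\Gamma^T\in\Xi^{\rm res}$ and $\delta_j=\theta_j-\theta_{0j}$. Let $m_j$ be the length of the projection of $g_j$ onto $\mathrm{span}(\tilde Z,Z_0)$. This space contains every $\delta_j$ and has dimension at most $2d+1$, so $\sum_jm_j^2\le(2d+1)\|G\|^2$. We claim that
$$L_j(\theta_j)-L_j(\theta_{0j})\ge(4K)^{-1}\min(|\delta_j|^2,n)-Cm_j^2 .$$
If $m_j\le\sqrt n/(4K)$, this follows from (5). Otherwise it follows because the left side is at least $-Kn$ and $n\le16K^2m_j^2$. Summing over $j$ shows that $L(\Theta)\le L(\Theta_0)$ implies
$$\sum_j\min(|\delta_j|^2,n)\le C\tau^2n\lambda.\tag{6}$$

*Step 2: the column space is close to $\mathcal X_0$.* Let $L(\Theta)\le L(\Theta_0)$, and let $P$ be the projection onto $\mathcal U=\mathrm{span}\,\tilde Z$. Since $(I-P)Z_0a_{0j}=-(I-P)\delta_j$ and $|Z_0a_{0j}|\le C\sqrt n$, (6) gives
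$$\lambda\|(I-P)Z_0\|_F^2\le\|(I-P)Z_0A_0^T\|_F^2\le C\tau^2n\lambda .$$
So every unit vector of $\mathcal X_0$ is within $C\tau$ of $\mathcal U$. As $\dim\mathcal U\le d+1$, it follows that $\dim\mathcal U=d+1$ and $\|P-P_0\|\le C\tau$. Hence $\mathcal U=\mathrm{span}(1_n,Z_0+D)$, where $D$ has columns in $\mathcal X_1$ and $\|D\|_F\le C\tau\sqrt n$.

*Step 3: existence.* The point $\theta_j'=(1_n,Z_0+D)\gamma_{0j}\in\mathcal U$ is within $C\tau\sqrt n$ of $\theta_{0j}$. Therefore
$$|P\nabla L_j(\theta_j')|\le|P_0g_j|+\|P-P_0\|\,|g_j|+C\tau\sqrt n\le C(\tau+\tau_j)\sqrt n .$$
The function $L_j$ is convex, and strongly convex within $\sqrt n/2$ of $\theta_j'$. It thus has a unique minimiser over $\mathcal U$, lying within $C(\tau+\tau_j)\sqrt n$ of $\theta_j'$.

Replace every column of $\Theta$ by this minimiser. This does not increase $L$, and gives a point $\Theta(\xi)$ with $|e_j|\le C(\tau+\tau_j)$ and $|\delta_j|\le\sqrt n$ for all $j$. Since $P_0\{\Theta(\xi)-\Theta_0\}=\tilde Z_0E^T$, (6) yields $N(\xi)\le C\tau\sqrt{n\lambda}=C\|G\|$. These points form a bounded set, so the infimum is attained, and every minimiser is such a point. Its loading matrix is within $C\tau\sqrt\lambda$ of $A_0$ and has rank $d$.

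*Step 4: uniqueness.* For $\xi=(D,E)$ and $\xi'=(D',E')$, put
$$J\xi=\tilde Z_0E^T+DA_0^T,\qquad Q(\xi,\xi')=(0,D)E'^T,\qquad J_\xi\zeta=J\zeta+Q(\xi,\zeta)+Q(\zeta,\xi).$$
Then $\Theta(\xi+\zeta)-\Theta(\xi)=J_\xi\zeta+Q(\zeta,\zeta)$, and
$$cN(\xi)\le\|J\xi\|_F\le CN(\xi),\qquad\|Q(\xi,\xi')\|_*\le N(\xi)N(\xi')/\sqrt{n\lambda}.\tag{7}$$
Let $\mathcal N=\{\xi:N(\xi)\le c_0\sqrt{n\lambda},\ \max_j|e_j|\le c_0\}$, with $c_0$ a small constant. For $\xi\in\mathcal N$, each column of $\Theta(\xi)$ lies in its ball from Condition 2.2. The gradient $G_\xi$ of $L$ at $\Theta(\xi)$ then satisfies $\|G_\xi\|\le(\tau+Cc_0)\sqrt{n\lambda}$.

If also $\xi+\zeta\in\mathcal N$, then by (7) the matrix $\Theta(\xi+\zeta)-\Theta(\xi)$ is within $4c_0N(\zeta)$ of $J\zeta$, and $|\langle G_\xi,Q(\zeta,\zeta)\rangle|\le(\tau+Cc_0)N(\zeta)^2$. The Hessian bounds now give
$$cN(\zeta)^2\le L\{\Theta(\xi+\zeta)\}-L\{\Theta(\xi)\}-\langle G_\xi,J_\xi\zeta\rangle\le CN(\zeta)^2.\tag{8}$$
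All minimisers lie in $\mathcal N$, and at each of them the linear term vanishes. So there is only one. ∎

From now on $L$ is the logistic criterion. The function $\ell(y,\cdot)$ is convex and 1-Lipschitz, and $\ell(y,t)\ge\{(2y-1)t\}_-$. After a linear change of predictors we may take $\Sigma=I_p$ and $\mathbb X=(Z_0,W)$, where $W$ has independent standard normal entries and is independent of $Z_0$ and of the response matrix $\mathbb Y$. Let $\mathcal E=\mathbb Y-\sigma(\Theta_0)$, with entries $\varepsilon_{ij}$ and columns $\varepsilon_j$, and let $\tilde{\mathbb X}=(1_n,\mathbb X)$.

**Lemma 6.1.** There are positive constants $c=c(\kappa)$ and $c_R=c_R(\kappa)$ such that w.h.p. the eigenvalues of $n^{-1}\tilde{\mathbb X}^T\tilde{\mathbb X}$ lie in $[c,1/c]$ and, for every $R$,
$$\sum_i\sigma'(\theta_i)w_i^2\ge c_R|w|^2\qquad\text{for all }w\in\mathcal X\text{ and all }\theta\in\mathbb R^n\text{ with }|\theta|\le R\sqrt n .$$

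*Proof.* The singular values of an $m\times p$ standard normal matrix, $m\ge p$, lie in $\sqrt m\pm(\sqrt p+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)). Apply this, with $t=(1-\sqrt\kappa)\sqrt n/2$, to $\mathbb X$ and to the column-centred submatrix on each set $I$ of $\lceil(1-\nu)n\rceil$ rows. There are at most $\exp\{n\nu\log(e/\nu)\}$ such sets.

For small $\nu$ it follows that w.h.p. $\|\mathbb X\|\le3\sqrt n$, and $|w_I|\ge c\sqrt n|b|$ for all such $I$ and all $w=b_01_n+\mathbb Xb$. Also $|w_I|\ge|b_0|\sqrt{|I|}-3\sqrt n|b|$. Hence $|w_I|\ge c\sqrt n(|b_0|+|b|)\ge c'|w|$. Finally, at most $\nu n$ coordinates of $\theta$ exceed $R/\sqrt\nu$ in absolute value. ∎

**Proof of Theorem 3.1.** By Lemma 6.1, Condition 2.2 holds w.h.p. with a constant depending on $K$, $d$ and $\kappa$. The matrix $G$ is the projection of $-\mathcal E$ onto $\mathcal X$. Given the design, $\mathcal E$ has independent centred entries bounded by one. Hence w.h.p. $\|\mathcal E\|\le C\sqrt n$ (Vershynin (2018), Theorem 4.4.5) and, by Hoeffding's inequality, $\max_j|P_0\varepsilon_j|\le C\sqrt{\log n}$.

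Proposition 2.3 applies when $\lambda\ge\lambda_0$. It gives a unique minimiser, of rank $d$, with
$$N(\hat\xi)\le C\sqrt n,\qquad\max_j|\hat e_j|\le C\big(\lambda^{-1/2}+\sqrt{\log n/n}\big).\tag{9}$$
Thus $\|\hat\Theta-\Theta_0\|_F^2\le Cn$, and Lemma 6.1 converts this into the bound for $\hat\beta$. ∎

Lemmas 6.2–6.4 are under the assumptions of Theorem 3.2. In them the constants depend only on $K$ and $d$, and not on $\kappa$. The number $k$ is large but fixed while $n\to\infty$. Let
$$\mathcal S=\{\Theta\in\Xi^{\rm res}:L(\Theta)\le L(\Theta_0),\ L_j(\theta_j)\le n\log2\text{ for all }j\}.$$
A column with loss above $n\log2$ can be replaced by zero. So $\mathcal S$ contains every minimiser, and it contains a minimising sequence.

**Lemma 6.2.** W.h.p. every $\Theta\in\mathcal S$ has a factorisation $\tilde Z\Gamma^T$, with $\tilde Z$ of rank $d+1$ and with columns in $\mathcal X$, such that

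(i) $\max_j|\gamma_j|\le C$, $\ \sum_j|\gamma_j-\gamma_{0j}|\le Ck^{9/10}$ and $A^TA\ge ckI_d$;

(ii) $L_j(\theta_j)\ge L_j(\theta_{0j})+cn$ whenever $|\gamma_j-\gamma_{0j}|\ge1/(2K)$.

*Proof.* Let $\mathrm{KL}(t_0,t)$ be the Kullback–Leibler divergence between the Bernoulli laws with logits $t_0$ and $t$. For bounded $t_0$ it is at least $c\min(|t-t_0|^2,|t-t_0|)$. Hence, for $z\sim N(0,I_d)$, there is $c_1>0$ such that
$$\mathrm E\big[\mathrm{KL}(\gamma_{0j}^T\tilde z,\gamma^T\tilde z)1\{|z|\le2\}\big]\ge c_1\min(|\gamma-\gamma_{0j}|^2,|\gamma-\gamma_{0j}|).\tag{10}$$
Fix $R\ge2$, depending only on $K$ and $d$, so that $\mathrm E[\ell(Y_j,\gamma_{0j}^T\tilde z)1\{|z|>R\}]\le c_1/(16K^2)$ for all $j$.

*Step 1: most rows are accurate.* The rows of any $\Theta\in\Xi^{\rm res}$ lie in an affine space of dimension at most $d$. For each $t$, the binary matrix $(1\{\theta_{ij}>t\})$ therefore has at most $(k+1)^d$ distinct rows, by the bound on the number of cells of a hyperplane arrangement. So at most $2^{2^k}(k+1)^{dn}$ such matrices occur as $\Theta$ and $t$ vary. By Hoeffding's inequality and a union bound, w.h.p.
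$$\sup_{\Theta,t}\Big|\sum_{i,j}\varepsilon_{ij}1\{\theta_{ij}>t\}\Big|\le n\sqrt{dk\log(k+1)}.$$
Let $\bar\theta_{ij}$ be $\theta_{ij}$ clipped to $[-\log k,\log k]$. Integrating over $t$ gives $|\sum\varepsilon_{ij}\bar\theta_{ij}|\le Cn\sqrt k(\log k)^{3/2}$. Also $\sum\varepsilon_{ij}\theta_{0ij}=O_p(\sqrt n)$, and
$$\ell(y_{ij},\theta_{ij})+k^{-1}\ge\ell(y_{ij},\bar\theta_{ij})=\ell(y_{ij},\theta_{0ij})+\mathrm{KL}(\theta_{0ij},\bar\theta_{ij})-\varepsilon_{ij}(\bar\theta_{ij}-\theta_{0ij}).$$
For $\Theta\in\mathcal S$ we conclude that $\sum\mathrm{KL}(\theta_{0ij},\bar\theta_{ij})\le Cn\sqrt k(\log k)^{3/2}$.

Put $\phi(x)=\{\sum_j\min(x_j^2,1)\}^{1/2}$, a subadditive function on $\mathbb R^k$. Let $\Delta_i$ be the $i$th row of $\Theta-\Theta_0$. For large $k$ the last bound gives $\sum_{|z_{0i}|\le R}\phi(\Delta_i)^2\le nk^{3/5}$. Call row $i$ *accurate* if $|z_{0i}|\le R$ and $\phi(\Delta_i)\le k^{2/5}$. All but $nk^{-1/5}$ of the rows with $|z_{0i}|\le R$ are accurate.

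*Step 2: the factorisation.* Take small fixed balls around the origin and around the $d$ coordinate vectors. W.h.p. each contains at least $cn$ of the $z_{0i}$, and so contains the index of an accurate row. Choose one such row in each ball. Their vectors $\tilde z_{0i}$ form a matrix with bounded inverse.

Define $\Gamma$ by requiring these $d+1$ rows of $\Theta$ to equal $\Gamma\tilde z_{0i}$. Then
$$\sum_j\min(|\gamma_j-\gamma_{0j}|^2,1)\le Ck^{4/5}.\tag{11}$$
The set $\mathcal J=\{j:|\gamma_j-\gamma_{0j}|\le1\}$ omits at most $Ck^{4/5}$ indices, and so $\sum_{j\in\mathcal J}a_ja_j^T\ge ckI_d$. Thus $z\mapsto\Gamma\tilde z$ is injective, and its image is the affine space that contains the rows of $\Theta$. This gives $\Theta=\tilde Z\Gamma^T$. The columns of $Z$ lie in $\mathcal X$ because $A$ has rank $d$. The chosen rows have $z_i=z_{0i}$, so $\tilde Z$ has rank $d+1$.

The columns in $\mathcal J$ also show that $\phi(Ax)^2\ge ck\min(|x|^2,1)$ for $x\in\mathbb R^d$. For an accurate row, $A(z_i-z_{0i})=\Delta_i-(\Gamma-\Gamma_0)\tilde z_{0i}$ has $\phi$-value at most $Ck^{2/5}$. Hence $|z_i-z_{0i}|\le Ck^{-1/10}$.

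*Step 3: every column.* Discarding the rows that are not accurate and using the Lipschitz property, we get
$$L_j(\theta_j)\ge\sum_{|z_{0i}|\le R}\ell(y_{ij},\gamma_j^T\tilde z_{0i})-Cn(1+|\gamma_j|)k^{-1/10}.$$
The functions $(1+|\gamma|)^{-1}\ell(y,\gamma^T\tilde z)$ are uniformly bounded and uniformly Lipschitz on $|z|\le R$, so they obey a uniform law of large numbers. Let $t=|\gamma_j-\gamma_{0j}|\ge1/(2K)$. By (10) and the choice of $R$,
$$\frac{L_j(\theta_j)-L_j(\theta_{0j})}n\ge\frac{c_1t}{2K}-\frac{c_1}{16K^2}-Ct\{k^{-1/10}+o_p(1)\}\ge ct .$$
This proves (ii). Since $L_j(\theta_j)\le n\log2$, it also gives $|\gamma_j|\le C$. The sum in (i) now follows from (11) and the Cauchy–Schwarz inequality. ∎

Call row $i$ *regular* if $|z_{0i}|\le c_2\log k$ and $|\sum_j\varepsilon_{ij}a_{0j}|\le k^{9/10}$, where $c_2$ is chosen in the next proof. By Gaussian tail bounds, Hoeffding's inequality and the law of large numbers, w.h.p. at most $\varrho n$ rows are irregular, where $\varrho=\exp\{-c(\log k)^2\}$.

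**Lemma 6.3.** Let $\Gamma$ satisfy Lemma 6.2(i), let $i$ be regular, and fix $j$. Put $R_i(z)=\sum_{l\ne j}\ell(y_{il},\gamma_l^T\tilde z)$. Then
$$R_i(z)\ge R_i(z_{0i})+|z-z_{0i}|\qquad\text{whenever }|z-z_{0i}|\ge k^{-1/20}.$$

*Proof.* We have
$$|\nabla R_i(z_{0i})|\le\Big|\sum_l\varepsilon_{il}a_{0l}\Big|+C+C(1+|z_{0i}|)\sum_l|\gamma_l-\gamma_{0l}|\le Ck^{9/10}\log k .$$
On the unit ball around $z_{0i}$ the Hessian is at least $cke^{-C|z_{0i}|}I_d$. This is at least $ck^{49/50}I_d$ if $c_2$ is small. At distance $r=k^{-1/20}$ the increase in $R_i$ is therefore at least $r(ck^{93/100}-Ck^{9/10}\log k)\ge r$. Convexity extends the bound to larger distances. ∎

**Lemma 6.4.** Suppose that $1-\kappa\le k^{-3}$. W.h.p. every $\Theta\in\mathcal S$ for which $\max_j|\gamma_j-\gamma_{0j}|\ge1/(2K)$ has $L(\Theta)\ge\inf_{\Xi^{\rm res}}L+cn$.

*Proof.* Let $|\gamma_j-\gamma_{0j}|\ge1/(2K)$. We construct a better point in three steps, of which the first two may leave $\Xi^{\rm res}$.

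First, obtain $\Gamma^\dagger$ from $\Gamma$ by replacing $\gamma_j$ with $\gamma_{0j}$. Put $z_i^\dagger=z_i$ if row $i$ is regular and $|z_i-z_{0i}|\le k^{-1/20}$, and put $z_i^\dagger=z_{0i}$ otherwise. By Lemma 6.3, the total loss of the columns $l\ne j$ can rise only on irregular rows. The rise is at most
$$Ck\sum_{i\text{ irregular}}(1+|z_{0i}|)\le Ckn\sqrt\varrho .$$
The new loss of column $j$ is at most $L_j(\theta_{0j})+Knk^{-1/20}$. By Lemma 6.2(ii), for large $k$ the total loss has fallen by at least $cn$.

Second, replace each $z_i^\dagger$ by its average over the rows with the same response vector $y_i$, and call the result $\bar Z$. The loss of a row is convex in $z_i$ and otherwise depends only on $y_i$, so the loss does not increase. Also $\|\bar Z\|_F\le\|Z^\dagger\|_F\le C\sqrt n$.

Third, project the columns of $\bar Z$ onto $\mathcal X$. They lie in a space of dimension at most $2^k$ that is determined by $\mathbb Y$. The space $\mathcal X$ contains $\mathrm{span}\,W$, which is uniformly distributed, independent of $\mathbb Y$ and of dimension $p-d$. Hence the projection moves every unit vector of the former space by at most $\{1-\kappa+o_p(1)\}^{1/2}\le2k^{-3/2}$. The loss is $Ck\sqrt n$-Lipschitz in $Z$ for the Frobenius norm, so it rises by at most $Cnk^{-1/2}$. The resulting point lies in $\Xi^{\rm res}$, and the lemma follows. ∎

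We use the following form of Theorem I of Amelunxen et al. (2014). For a closed convex cone $\mathcal C\subset\mathbb R^n$, let $\mathrm{sd}(\mathcal C)=n-\mathrm E\,\mathrm{dist}^2(g,\mathcal C)$, where $g\sim N(0,I_n)$. A uniformly distributed subspace of dimension $m$ meets $\mathcal C\setminus\{0\}$

- with probability at most $\epsilon$ if $m+\mathrm{sd}(\mathcal C)\le n-\sqrt{8n\log(4/\epsilon)}$;
- with probability at least $1-\epsilon$ if $m+\mathrm{sd}(\mathcal C)\ge n+\sqrt{8n\log(4/\epsilon)}$.

**Proof of Theorem 3.2.** (a) Take a minimising sequence in $\mathcal S$, factorised as in Lemma 6.2. Along it $\Gamma$ is bounded. Since $R_i(z_i)\le L(\Theta_0)$, Lemma 6.3 shows that $z_i$ is bounded for every regular row. If $1-\kappa>\varrho$, then w.h.p. there are at least $p+1$ regular rows. Almost surely any $p+1$ rows of $\tilde{\mathbb X}$ are linearly independent, so $Z$ is bounded. A limit point is a minimiser, and by Lemma 6.2 its coefficient matrix has rank $d$.

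(b) Replacing some $Y_j$ by $1-Y_j$, we may assume that $a_{0j}^Tu\ge1/K$ for all $j$. Let $\mathcal K=\prod_i\mathcal K_i$, where
$$\mathcal K_i=\begin{cases}[0,\infty)&\text{if }y_i=(1,\dots,1),\\(-\infty,0]&\text{if }y_i=(0,\dots,0),\\\{0\}&\text{otherwise.}\end{cases}$$
Suppose that $1-\kappa\le k^{-3}$. By Lemma 6.4 any minimiser has $a_j^Tu>0$ for all $j$. If $0\ne w\in\mathcal X\cap\mathcal K$, replacing $Z$ by $Z+wu^T$ then strictly lowers the loss. So w.h.p. there is no minimiser when $\mathcal X\cap\mathcal K\ne\{0\}$.

Let $\bar\pi$ be the probability that $Y$ is $(1,\dots,1)$ or $(0,\dots,0)$. Then $\mathrm{sd}(\mathcal K)/n\to\bar\pi/2$ in probability, so w.h.p. $\mathrm{span}\,W$ meets $\mathcal K\setminus\{0\}$ if $1-\kappa<\bar\pi/2$. Finally, suppose that $u^Tz\ge C\log k$ and $|z-uu^Tz|\le1$. Then all logits exceed $\log k$, and $Y=(1,\dots,1)$ with conditional probability at least $e^{-1}$. Hence $\bar\pi\ge\exp\{-C(\log k)^2\}$. ∎

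**Proof of Theorem 3.3.** The assumptions of Theorem 3.2 hold with $K^2$ in place of $K$. We may take all $a_{0j}>0$. The function minimised in (2) is
$$H(t)=1+|t|^2-\mathrm E\{\pi_+(z)(u_t)_+^2+\pi_-(z)(u_t)_-^2\},$$
and $H(0)=1-\bar\pi/2$. Hölder's inequality and the bound $(x+y)_\pm^2\le x_\pm^2+2|xy|+y^2$ give
$$H(t)\ge1-\bar\pi/2-C\bar\pi^{3/4}|t|+(1-C\bar\pi^{1/2})|t|^2 .$$
For $|z|\le c\log k$ we have $\pi_\pm(z)\le\exp(-c\sqrt k)$, so $\bar\pi\le\exp\{-c(\log k)^2\}$. Therefore $H$ is coercive, $1-\kappa^*=\bar\pi/2+O(\bar\pi^{3/2})$, and $\kappa^*>1-k^{-3}$ for large $k$. If $1-\kappa>k^{-3}$, then $\kappa<\kappa^*$ and Theorem 3.2(a) gives existence. We may thus assume that $1-\kappa\le k^{-3}$.

We claim that w.h.p. the MLE exists if and only if $\mathcal X\cap\mathcal K=\{0\}$. One direction was shown in the previous proof. For the other, Lemma 6.4 shows that a minimising sequence in $\mathcal S$ eventually has $a_j\ge c$ for all $j$, with $\Gamma$ bounded. The loss of row $i$ is then at least $c\,\mathrm{dist}(z_i,\mathcal K_i)-C$, so $\mathrm{dist}(Z,\mathcal K)$ stays bounded. If $\mathcal X\cap\mathcal K=\{0\}$, then $\mathrm{dist}(Z,\mathcal K)/|Z|$ is bounded away from zero on $\mathcal X$. So $Z$ is bounded, and a limit point is a minimiser.

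W.h.p. $\mathcal X_0\cap\mathcal K=\{0\}$, since two rows with distinct $z_{0i}$ have $\mathcal K_i=\{0\}$. Also $\mathcal X_0\cap\mathrm{span}\,W=\{0\}$ almost surely. Hence $\mathcal X\cap\mathcal K\ne\{0\}$ exactly when $\mathrm{span}\,W$ meets the polyhedral cone $\mathcal C=\mathcal K+\mathcal X_0$ outside the origin. For $g\sim N(0,I_n)$ independent of the data,
$$n^{-1}\mathrm{dist}^2(g,\mathcal C)=\min_t\,n^{-1}\sum_i\mathrm{dist}^2(g_i+t_0+t_1z_{0i},\mathcal K_i).$$
The averages are convex in $t$ and converge pointwise to the coercive function $H$, so their minima converge to $\kappa^*$. The minima are bounded by $|g|^2/n$, so the convergence holds in $L^1$. Thus $\mathrm{sd}(\mathcal C)/n\to1-\kappa^*$ in probability. Apply the theorem of Amelunxen et al. conditionally on $(Z_0,\mathbb Y)$. ∎

We turn to Theorem 3.4. Constants may again depend on $\kappa$, and we note that $\lambda\le Cn$. We work on an event of probability tending to one on which Lemma 6.1 holds, $\sum_i|\tilde z_{0i}|^4\le Cn$ and $\max_i|\tilde z_{0i}|\le C\sqrt{\log n}$.

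Put $V=\sigma'(\Theta_0)$, with columns $v_j$, and $\mathcal I(\xi,\zeta)=\langle V\circ J\xi,J\zeta\rangle$. By Lemma 6.1 and (7), $\mathcal I(\xi,\xi)\asymp N(\xi)^2$. For a linear functional $h$, let $N^*(h)$ be its norm dual to $N$, and let $\mathcal I^{-1}h$ be the solution $\zeta$ of $\mathcal I(\zeta,\cdot)=h$. The classical linear approximation $\xi^*=(D^*,E^*)$ is defined by
$$\mathcal I(\xi^*,\zeta)=\langle\mathcal E,J\zeta\rangle\qquad\text{for all }\zeta.\tag{12}$$

**Lemma 6.5.** Under the assumptions of Theorem 3.4, $\|\hat D-D^*\|_F=O_p(\sqrt n/\lambda)$. For any non-random sequence $j$, $|\hat e_j-e_j^*|=O_p(1/\lambda)$.

*Proof.* Given the design, $h(\xi^*)=\langle\mathcal E,J\mathcal I^{-1}h\rangle$ is sub-Gaussian with scale $CN^*(h)$. So the entries of $D^*$ have scale $C\lambda^{-1/2}$ and those of $E^*$ have scale $Cn^{-1/2}$. It follows that $N(\xi^*)=O_p(\sqrt n)$, that w.h.p. $\xi^*\in\mathcal N$, and that
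$$\mathrm E\sum_i(J\xi^*)_{ij}^4\le C\big(n^{-1}+n|a_{0j}|^4/\lambda^2\big).\tag{13}$$
The sum of (13) over $j$ is at most $Cn/\lambda$. We also use the elementary bound
$$|\sigma(t+u+u')-\sigma(t)-\sigma'(t)u|\le u^2+|u'|.\tag{14}$$

By (7), (13) and (14),
$$\sigma\{\Theta(\xi^*)\}-\mathbb Y=-\mathcal E+V\circ J\xi^*+F,\qquad\|F\|_F=O_p(\sqrt{n/\lambda}).$$
This matrix has operator norm $O_p(\sqrt n)$. By (12) and (7), uniformly in $\zeta$,
$$\langle G_{\xi^*},J_{\xi^*}\zeta\rangle=\langle F,J\zeta\rangle+\langle G_{\xi^*},Q(\xi^*,\zeta)+Q(\zeta,\xi^*)\rangle=O_p(\sqrt{n/\lambda})\,N(\zeta).$$
Taking $\zeta=\hat\xi-\xi^*$ in (8) gives $N(\hat\xi-\xi^*)=O_p(\sqrt{n/\lambda})$, and hence the first claim.

For the second, let $\hat Z=(1_n,Z_0+\hat D)$. The function $\gamma\mapsto L_j(\hat Z\gamma)$ is minimised at $\gamma_{0j}+\hat e_j$, and has Hessian at least $cnI$ in a fixed neighbourhood of $\gamma_{0j}$. It suffices to show that its gradient at $\gamma_{0j}+e_j^*$ is $O_p(n/\lambda)$.

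Write $\hat Z(\gamma_{0j}+e_j^*)=\theta_{0j}+u+u'$, where $u$ is the $j$th column of $J\xi^*$ and $u'=(\hat D-D^*)a_{0j}+(0,\hat D)e_j^*$. Then $|u|=O_p(\sqrt{n/\lambda})$ and $|u'|=O_p(\sqrt n/\lambda)$. By (13) and (14) the gradient is
$$\hat Z^T(v_j\circ u-\varepsilon_j+r),\qquad|r|=O_p(\sqrt n/\lambda).$$
By (12), $\tilde Z_0^T(v_j\circ u-\varepsilon_j)=0$. The Cauchy–Schwarz inequality shows that $\hat Z^Tr$, $\hat D^T(v_j\circ u)$ and $(\hat D-D^*)^T\varepsilon_j$ are all $O_p(n/\lambda)$.

There remains $D^{*T}\varepsilon_j$. As $\xi^*$ is linear in $\mathcal E$, we can write $D^*=D^{(1)}+D^{(2)}$, where $D^{(1)}$ is the contribution of $\varepsilon_j$ and $D^{(2)}$ that of the other columns. The functional $(D,E)\mapsto\varepsilon_j^T(\tilde Z_0e_j+Da_{0j})$ has dual norm at most $C(|P_0\varepsilon_j|+\sqrt{n/\lambda})=O_p(\sqrt{n/\lambda})$. So $\|D^{(1)}\|_F=O_p(\sqrt n/\lambda)$ and $D^{(1)T}\varepsilon_j=O_p(n/\lambda)$.

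Given the design, $D^{(2)}$ is independent of $\varepsilon_j$, and $\mathrm E\|D^{(2)}\|_F^2\le Cn/\lambda$. So $D^{(2)T}\varepsilon_j=O_p(\sqrt{n/\lambda})$, which is also $O_p(n/\lambda)$. ∎

**Proof of Theorem 3.4.** *Step 1: the functional.* Take $|b|=1$ and put $w=\sqrt n\,\tilde{\mathbb X}(\tilde{\mathbb X}^T\tilde{\mathbb X})^{-1}(0,b)$, so that $\sqrt n\beta_j^Tb=w^T\theta_j$. Write $w=w_0+w_1$ with $w_0\in\mathcal X_0$ and $w_1\in\mathcal X_1$. We have $|w|\asymp1$. Since $\tilde Z_0^Tw=\sqrt n(0,B_0b)$, the vector $w_0$ depends only on $Z_0$, and $|w_0|\asymp\rho$.

Let $W_1=(I-P_0)W$, and let $b_1$ consist of the last $p-d$ coordinates of $b$. Then
$$w_1=W_1(W_1^TW_1)^{-1}(\sqrt n\,b_1-W^Tw_0).$$
Given $(Z_0,\mathbb Y,P_0W)$, the law of $W_1$ is invariant under rotations of $\mathcal X_0^\perp$. So, given $\mathcal F=(Z_0,\mathbb Y,\mathcal X)$, the direction of $w_1$ is uniform in $\mathcal X_1$. For any $\mathcal F$-measurable matrix $M$ with columns in $\mathcal X_1$,
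$$\mathrm E\big(|M^Tw_1|^2/|w_1|^2\mid\mathcal F\big)=\|M\|_F^2/(p-d).\tag{15}$$
The quantities $\hat\xi$, $\xi^*$ and $\mathcal I$ are $\mathcal F$-measurable. Hence, by (9) and Lemma 6.5,
$$|\hat D^Tw_1|=O_p(\lambda^{-1/2}),\qquad|(\hat D-D^*)^Tw_1|=O_p(1/\lambda).\tag{16}$$

*Step 2: normality.* Let $f=f_0+f_1$, where $f_0(\xi)=w_0^T\tilde Z_0e_j$ and $f_1(\xi)=w_1^TDa_{0j}$. Put $T=J\mathcal I^{-1}f$. Given the design, $f(\xi^*)=\langle\mathcal E,T\rangle$ has variance
$$s^2=f(\mathcal I^{-1}f)\asymp N^*(f)^2\asymp\rho^2+1/\lambda .$$
Moreover,
$$\max_{i,l}|T_{il}|\le C\big(\max_i|\tilde z_{0i}|/\sqrt n+\lambda^{-1/2}\big)s=o(s).$$
By Lindeberg's theorem, $f(\xi^*)/s\to N(0,1)$. Write $\hat a_j$ for the estimated loading in the coordinates $\hat\xi$. By Lemma 6.5 and (16),
$$w^T(\hat\theta_j-\theta_{0j})-f(\xi^*)=f(\hat\xi-\xi^*)+w_1^T\hat D(\hat a_j-a_{0j})=O_p(\rho\sqrt n/\lambda)+o_p(\lambda^{-1/2}).$$
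This is $o_p(s)$ by (4).

*Step 3: the standard error.* The map $J_{\hat\xi}$ is injective, so by a dimension count its range corresponds to $\hat{\mathcal T}$. Let $\hat V=\sigma'(\hat\Theta)$. Then (3) reads
$$\hat s^2=\max_\zeta\hat f(\zeta)^2/\hat{\mathcal I}(\zeta,\zeta),$$
where $\hat{\mathcal I}(\zeta,\zeta)=\langle\hat V\circ J_{\hat\xi}\zeta,J_{\hat\xi}\zeta\rangle$ and $\hat f(\zeta)$ is the inner product of $w$ with the $j$th column of $J_{\hat\xi}\zeta$.

Put $\tilde{\mathcal I}(\zeta,\zeta)=\langle\hat V\circ J\zeta,J\zeta\rangle$, which is of order $N(\zeta)^2$ by Lemma 6.1. We have
$$\|(J_{\hat\xi}-J)\zeta\|_F=O_p(\lambda^{-1/2})N(\zeta),\qquad N^*(\hat f-f)\le|\hat D^Tw_1|/\sqrt n+C|\hat e_j|/\sqrt\lambda=o_p(s).$$
Hence $\hat s^2=\{1+o_p(1)\}f(\tilde{\mathcal I}^{-1}f)$. Next,
$$|f(\tilde{\mathcal I}^{-1}f)-s^2|=|\langle J\tilde{\mathcal I}^{-1}f,(V-\hat V)\circ T\rangle|\le Cs\|(V-\hat V)\circ T\|_F .$$

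Let $q_i=\min(|\tilde z_{0i}|^2\max_l|\hat e_l|^2+|\hat D_i|^2,1)$, where $\hat D_i$ is the $i$th row of $\hat D$. These numbers are $\mathcal F$-measurable, $(V-\hat V)_{il}^2\le Cq_i$, and $\sum_iq_i=o_p(n)$ by (9). Let $D^0$ and $D^1$ be the $D$-components of $\mathcal I^{-1}f_0$ and $\mathcal I^{-1}f_1$. Then
$$\|(V-\hat V)\circ T\|_F^2\le C\frac{s^2}n\sum_iq_i|\tilde z_{0i}|^2+C\lambda\|D^0\|_F^2+C\lambda\sum_iq_i|D_i^1|^2 .$$
We show that each of the three terms is $o_p(s^2)$.

For the first, use the Cauchy–Schwarz inequality, $q_i\le1$ and $\sum_i|\tilde z_{0i}|^4\le Cn$.

For the second, let $\zeta_0=(0,E)$ have only row $j$ of $E$ nonzero, equal to $e=\{\tilde Z_0^T\mathrm{diag}(v_j)\tilde Z_0\}^{-1}\tilde Z_0^Tw_0$. The functional $\mathcal I(\zeta_0,\cdot)-f_0$ is $(D,E)\mapsto(v_j\circ\tilde Z_0e)^TDa_{0j}$, of dual norm at most $C\rho/\sqrt\lambda$. So $\lambda\|D^0\|_F^2\le N(\mathcal I^{-1}f_0-\zeta_0)^2\le C\rho^2/\lambda$.

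For the third, let $h$ be the functional that picks one entry of $D$, so that $N^*(h)\le\lambda^{-1/2}$. The corresponding entry of $D^1$ is $h(\mathcal I^{-1}f_1)=f_1(\mathcal I^{-1}h)$. This has the form $w_1^TM$, with $M\in\mathcal X_1$ being $\mathcal F$-measurable and $|M|\le C/\lambda$. By (15) the third term is $O_p\{\sum_iq_i/(n\lambda)\}=o_p(1/\lambda)$.

Thus $\hat s/s\to1$ in probability, which proves (a).

*Step 4: the likelihood ratio.* If $\beta_0b=0$, then $B_0b=0$ and $w=w_1$. The null model is obtained by replacing $\mathcal X$ with $\mathcal X\cap w^\perp$. Proposition 2.3 applies to it and gives a minimiser $\check\xi\in\mathcal N$. The constraint is $h(\xi)=0$, where now $h(\xi)=\sqrt\lambda D^Tw\in\mathbb R^d$.

By (16), $h(\hat\xi)=O_p(1)$. Projecting the columns of $\hat D$ onto $w^\perp$ thus gives a feasible point at $N$-distance $O_p(1)$ from $\hat\xi$. The two bounds in (8) then yield $N(\check\xi-\hat\xi)=O_p(1)$.

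For bounded $N(\zeta)$, the matrix $\Theta(\hat\xi+\zeta)-\hat\Theta$ has Frobenius norm $O_p(1)$. Its entries are uniformly $o_p(1)$, because $\max_i(|\tilde z_{0i}|+|\hat D_i|)=o_p(\sqrt n)$. Also $\langle G_{\hat\xi},J_{\hat\xi}\zeta\rangle=0$ and $\langle G_{\hat\xi},Q(\zeta,\zeta)\rangle=O_p(\lambda^{-1/2})$. Taylor's theorem gives, uniformly in such $\zeta$,
$$2[L\{\Theta(\hat\xi+\zeta)\}-L(\hat\Theta)]=\hat{\mathcal I}(\zeta,\zeta)+o_p(1).$$
Minimising subject to $h(\zeta)=-h(\hat\xi)$ shows that the statistic equals
$$h(\hat\xi)^T\hat S^{-1}h(\hat\xi)+o_p(1),\qquad\hat S=h\hat{\mathcal I}^{-1}h^T .$$

The matrix $S=h\mathcal I^{-1}h^T$ has eigenvalues bounded away from zero and infinity. The argument of Step 3 applies to $\xi\mapsto w^TDa$ for any fixed $a\ne0$, and by polarisation gives $\hat S-S=o_p(1)$. The Lindeberg argument of Step 2 gives $S^{-1/2}h(\xi^*)\to N(0,I_d)$. Finally, $h(\hat\xi-\xi^*)=o_p(1)$ by (16). This proves (b). ∎
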